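# Lossy Stochastic Game Abstraction with Overlapping Buckets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sandholm and Singh bounded the regret of every equilibrium lifted from an abstract stochastic game. Their theorem and its later sharpenings require the abstraction to partition the game. We remove that requirement for general-sum games with any number of agents. Buckets may overlap, transition error may be measured by earth mover's distance, and neither a public random signal nor continuity of the equilibrium is assumed. Every subgame perfect equilibrium of the abstract game lifts to a profile whose regret is at most twice the accumulated error plus a rounding term. That term is proportional to the largest probability of an outcome that is split among buckets, and it accumulates as the square root of the horizon. Neither dependence can be improved. We exhibit games in which an overlapping abstraction with $O(m)$ states has regret $O(1/m)$, while partitions with comparably accurate rewards have constant regret unless they use $e^{\Omega(m)}$ states. We also give two abstraction algorithms.

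**Keywords:** stochastic games, game abstraction, subgame perfect equilibrium, earth mover's distance, vector balancing

## 1. INTRODUCTION

A game that is too large to solve is usually replaced by a smaller one. Similar states and actions are collected into buckets, the resulting abstract game is solved, and its equilibrium is lifted to the original game. One then wants to know how much an agent can gain by deviating from the lifted profile.

Sandholm and Singh [16] answered this for finite-horizon stochastic games. Their main theorem bounds Agent $i$'s regret at height $k$ by $2kf_{k,i}$, where $f_{k,i}$ sums the reward errors and value-weighted transition errors of the remaining levels. It covers every subgame perfect Nash equilibrium (SPNE) of the abstract game, so the abstraction can be built before anything is solved.

The leading factor $k$ is known to be unnecessary. Bounds linear in the summed errors were proved by Kroer and Sandholm [12, 13] for extensive-form games, and by Subramanian, Sinha, and Mahajan [20] for discounted stochastic games, where the question goes back to Whitt [21]. Lobel and Parr [14] determined the exact worst-case evaluation error for one agent, which shows that the linear estimate is optimal to first order. Ishibashi, Abe, and Iwasaki [11] treated further ways of partitioning zero-sum games.

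The remaining weakness is in the hypothesis. A partition is charged in full for probability that crosses a bucket boundary, even when the states on the two sides are almost identical. For one agent and for zero-sum games, the remedy is to measure how far the probability moves [7, 3]. Such earth mover's distances are also used in poker abstraction [9]. The remedy works because similar states have similar values, which fails in general-sum games. Accordingly, the Wasserstein bounds of [20] involve Lipschitz constants of the abstract equilibrium's values or strategies. For the same reason, Saldi, Arslan, and Yüksel [15] assume setwise rather than weak continuity of transitions in their general-sum approximation theorems.

In this paper we prove the regret theorem for overlapping buckets. Our lifted strategies remember which abstract state they are currently playing, and they choose the next one so that errors cancel. For $n$ agents and horizon $K$, the regret is at most

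$$2D_i+4p\,\omega\sqrt{Kn\ln(4n)}.$$

Here $D_i$ is the accumulated abstraction error, $p$ is the largest probability of an outcome that is split among buckets, and $\omega$ bounds the spread of values among those buckets. A partition has $p=0$, and we recover the known linear bound. Overlap can reduce the required number of abstract states exponentially.

Several ingredients come from earlier work. Soft state maps and coupled simulation of a model are used for one agent in [17, 10], and simulations transfer pure equilibria of deterministic games in [2]. Closest to our lifting is Averboukh's [1], which follows a model of a nonzero-sum differential game with the help of a public random signal. Fudenberg and Maskin [8] replaced public randomization by deterministic bookkeeping in repeated games. We dispense with the signal by combining the Shapley–Folkman argument [19] with Spencer's potential for balancing vectors [18]. Our contributions are the resulting regret theorem, the lower bounds on its rounding term, and the separation from partitions.

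Section 2 illustrates the difficulty and Section 3 sets up the framework. Section 4 bounds evaluation errors and Section 5 proves the main theorem. Section 6 proves the separation, Section 7 gives algorithms, and Section 8 concludes.

## 2. EXAMPLE OF THE COST OF A BUCKET BOUNDARY

In a general-sum game, an equilibrium may treat two nearly identical states quite differently.

EXAMPLE 1. *At leaf $y_0$, two agents play a coordination game with a bad equilibrium worth 1 and a good one worth 2. Leaf $y_1$ is the same, with $\epsilon$ added to every payoff. At state $s$, Agent 1 chooses between OUT, worth $3/2$, and IN, which leads to $y_0$. State $t$ is the same as $s$, except that IN leads to $y_1$.*

*Abstract the game by mapping $t$ to $s$. One abstract SPNE plays the good equilibrium at $y_0$, the bad one at $y_1$, and IN at $s$. Its lift has regret $1/2-\epsilon$ at $t$.*

*Now let $y_1$ also belong to the bucket of $y_0$, and let the agents treat it as $y_0$ when they arrive from $t$. The regret becomes zero.*

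The repair is less obvious if IN at $s$ leads to each leaf with probability $1/2$. Agents arriving from $t$ would then need a common coin toss, and the game provides none. Section 4 deals with this problem.

## 3. FRAMEWORK

We use the model of [16]. The original game $M$ is finite and has $n$ agents and $K$ levels. The states at height $j$ form the set $S_j$. Play begins at the single state in $S_K$ and ends after the move at height 1. Joint action $a\in A(s)=\prod_i A_i(s)$ pays Agent $i$ the reward $R_i(s,a)$ and leads to a state $y$ one level down with probability $T(s,a,y)$. We call $y$ a *successor* if this probability is positive. The agents observe states and past actions. Primes denote the elements of the abstract game $M'$.

An abstract profile $\sigma'$ specifies a mixed action for each agent at each abstract state. Deviations in $M$ may depend on the whole history. An agent's *regret* after a history is the most it can gain by deviating unilaterally from then on.

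### 3.1 Overlapping abstractions and tracking lifts

DEFINITION 1. *An overlapping abstraction consists of $M'$ and the following.*

1. *A set $X$ of pairs $x=(s,s')$ of original and abstract states of equal height. It contains the pair of start states and at least one pair for every $s$.*
2. *For each $x=(s,s')\in X$ and each $i$, a surjection $g_{x,i}:A_i(s)\to A'_i(s')$. We write $g_x$ for the induced map on joint actions.*
3. *For each $x$, joint action $a$, and successor $y$, a distribution $\lambda_{x,a}(\cdot\mid y)$ on $\{y':(y,y')\in X\}$.*

The *bucket* of $s'$ is $\{s:(s,s')\in X\}$. A successor $y$ is *split* if $\lambda_{x,a}(\cdot\mid y)$ is not a point mass. For $z=(y,y')$, write

$$P(x,a,z)=T(s,a,y)\,\lambda_{x,a}(y'\mid y).$$

The abstractions of [16], which we call *partition abstractions*, are those in which $X$ is the graph of a surjection $h:S\to S'$. They have no split successors.

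DEFINITION 2. *A tracker deterministically assigns a pair $x=(s,s')\in X$ to every history ending in $s$. In a tracking lift of $\sigma'$, each Agent $i$ independently draws an abstract action from $\sigma'_i(s')$ and plays any of its preimages under $g_{x,i}$.*

Every agent can run the tracker alone, so a tracking lift is an ordinary strategy profile of $M$. A partition has only one tracker, and it gives the lifting of [16].

### 3.2 Abstract values

Fix $\sigma'$, and let $W_i(s')$ be its value to Agent $i$ at $s'$. Define

$$Q_i(s',a')=R'_i(s',a')+\sum_{y'}T'(s',a',y')W_i(y'),$$

$$\Delta_i(x,a)=Q_i(s',g_x(a))-W_i(s').$$

Sums over successors are empty at height 1. Let $w_{j,i}$ be the maximum minus the minimum of $W_i$ on $S'_j$, with $w_{0,i}=0$.

### 3.3 Error measures

The reward and transition errors are

$$\epsilon^R_i(x,a)=|R_i(s,a)-R'_i(s',g_x(a))|,$$

$$\epsilon^T(x,a)=\sum_{y'}\Big|\sum_yP(x,a,(y,y'))-T'(s',g_x(a),y')\Big|.$$

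The *accumulated error* of a pair at height $j$ is

$$D_i(x)=\max_a\Big[\epsilon^R_i(x,a)+\tfrac12w_{j-1,i}\,\epsilon^T(x,a)+\sum_zP(x,a,z)D_i(z)\Big].\tag{1}$$

Let $\epsilon^R_{j,i}$ and $\epsilon^T_j$ be the largest errors at height $j$. By induction, every pair at height $k$ satisfies

$$D_i(x)\le\sum_{j=1}^k\big(\epsilon^R_{j,i}+\tfrac12w_{j-1,i}\,\epsilon^T_j\big).\tag{2}$$

If $X$ contains all pairs of equal height, any coupling of the original and abstract transitions defines a $\lambda$ with $\epsilon^T=0$. Equation 1 then charges only for the dissimilarity of the coupled states. With optimal couplings, this is a nested earth mover's distance.

Finally, let $Z(x)\in\mathbb R^{2n}$ have coordinates

$$Z_i^\pm(x)=W_i(s')\pm D_i(x).$$

Consider the split successors $y$ of pairs at height $j$, under all joint actions. Let $p_j$ be the largest probability $T(s,a,y)$ among them. Let $\omega_j$ be the largest value of $\|Z(y,y')-Z(y,y'')\|_\infty$ with $y',y''$ in the support of $\lambda_{x,a}(\cdot\mid y)$. Both are zero if nothing is split. Define

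$$B=\Big(n\ln(4n)\sum_{j=2}^Kp_j^2\omega_j^2\Big)^{1/2}.\tag{3}$$

## 4. A DETERMINISTIC TRACKER KEEPS EVALUATIONS NEARLY CORRECT

Fix a pair $x$ at height $j>1$ and a joint action $a$. An *assignment* $\phi$ sends each successor $y$ to one abstract state in the support of $\lambda_{x,a}(\cdot\mid y)$. Its *rounding error* is

$$e(\phi)=\sum_yT(s,a,y)Z(y,\phi(y))-\sum_zP(x,a,z)Z(z).$$

Every assignment may be far from $P$ in total variation. However, only these $2n$ expectations need to be preserved.

LEMMA 1. *There is a random assignment with $\mathbb E e=0$ and $\mathbb E\|e\|_2^2\le n^2p_j^2\omega_j^2$ such that, for every coordinate $l$ and real $\theta$,*

$$\mathbb E\exp(\theta e_l)\le\exp(\theta^2np_j^2\omega_j^2/4).$$

PROOF. Suppose there are $\nu$ successors. Consider all families of distributions $\tilde\lambda(\cdot\mid y)$ that are supported within the supports of $\lambda_{x,a}(\cdot\mid y)$ and satisfy

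$$\sum_{y,y'}T(s,a,y)\tilde\lambda(y'\mid y)Z(y,y')=\sum_zP(x,a,z)Z(z).$$

They form a nonempty polytope defined by nonnegativity and $\nu+2n$ equations. A vertex therefore has at most $\nu+2n$ positive entries. Every successor accounts for at least one, so at most $2n$ successors have more than one.

Draw the values $\phi(y)$ independently from such a vertex. Each coordinate of $e$ is a sum of at most $2n$ independent centered variables, each confined to an interval of length $p_j\omega_j$. Each variable has variance at most $p_j^2\omega_j^2/4$. By Hoeffding's lemma, its moment generating function is at most $\exp(\theta^2p_j^2\omega_j^2/8)$. The claims follow. □

It is not enough to round each transition separately. The assignments are common knowledge, so a deviator could seek out favorable errors at every level. We need the errors to cancel along every path.

LEMMA 2. *There is a tracker that, after each joint action, selects an assignment $\phi$ and moves to $(y,\phi(y))$ when successor $y$ occurs, such that the sum $C$ of the rounding errors so far satisfies $\|C\|_\infty\le B$ after every history.*

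PROOF. If $B=0$, all rounding errors vanish. Otherwise, put $\theta=2\ln(4n)/B$ and

$$\Psi(C)=\sum_{l=1}^{2n}\big(\exp(\theta C_l)+\exp(-\theta C_l)\big).$$

By Lemma 1, the inequality

$$\Psi(C+e(\phi))\le\exp(\theta^2np_j^2\omega_j^2/4)\,\Psi(C)$$

holds in expectation, and hence for some assignment. The tracker selects such an assignment by a fixed rule.

Initially $\Psi=4n$. By Equation 3, the product of the growth factors over all levels is $4n$. Thus $\exp(\theta|C_l|)\le(4n)^2$ throughout, which gives $|C_l|\le B$. □

We call this the *balancing tracker*. It stores one abstract state and $2n$ numbers. Each step requires one linear program, to find the vertex in Lemma 1. The at most $2n$ remaining choices can then be fixed by the method of conditional expectations.

The next result holds for any $\sigma'$ and for any behavior in $M$.

PROPOSITION 1. *Suppose the balancing tracker is at $x=(s,s')$ after some history. However the agents play from then on, the subsequent pairs $x_t=(s_t,s'_t)$ and joint actions $a_t$ satisfy*

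$$\Big|\,\mathbb E\sum_tR_i(s_t,a_t)-W_i(s')-\mathbb E\sum_t\Delta_i(x_t,a_t)\Big|\le D_i(x)+2B.$$

PROOF. Consider any pair $x$ at height $j$ and any $a$. If two distributions on $S'_{j-1}$ are at $L_1$ distance $\epsilon$, their expectations of $W_i$ differ by at most $w_{j-1,i}\epsilon/2$. This follows by subtracting from $W_i$ the midpoint of its range. Equation 1 therefore gives

$$\Big|R_i(s,a)+\sum_{z=(y,y')}P(x,a,z)W_i(y')-Q_i(s',g_x(a))\Big|\le D_i(x)-\sum_zP(x,a,z)D_i(z).$$

Equivalently,

$$R_i(s,a)+\sum_zP(x,a,z)Z_i^+(z)\le Z_i^+(x)+\Delta_i(x,a),\tag{4}$$

$$R_i(s,a)+\sum_zP(x,a,z)Z_i^-(z)\ge Z_i^-(x)+\Delta_i(x,a).\tag{5}$$

Let $e_t$ be the rounding error selected after $a_t$. Set $e_t=0$ at the last move and $Z=0$ after it. Conditional on the history through $a_t$, the expectation of $Z(x_{t+1})$ is $\sum_zP(x_t,a_t,z)Z(z)+e_t$. Equation 4 thus implies

$$\mathbb E\big[R_i(s_t,a_t)+Z_i^+(x_{t+1})\big]\le\mathbb E\big[Z_i^+(x_t)+\Delta_i(x_t,a_t)+e^+_{t,i}\big],$$

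where $e^+_{t,i}$ is the coordinate of $e_t$ corresponding to $Z_i^+$.

Sum over $t$. The $Z$ terms telescope. The rounding errors add up to the difference of two values of $C$, so by Lemma 2 they contribute at most $2B$ in absolute value. This proves the upper bound. The same argument with Equation 5 proves the lower bound. □

## 5. EQUILIBRIA OF OVERLAPPING ABSTRACTIONS LIFT WITH BOUNDED REGRET

We now add the equilibrium conditions.

THEOREM 1. *Take any overlapping abstraction, any SPNE $\sigma'$ of $M'$, and any lift of $\sigma'$ that uses the balancing tracker. After every history, the regret of Agent $i$ in $M$ is at most*

$$2D_i(x)+4B,$$

*where $x$ is the current pair. In particular, at height $k$ it is at most*

$$\sum_{j=1}^k\big(2\epsilon^R_{j,i}+w_{j-1,i}\,\epsilon^T_j\big)+4\Big(n\ln(4n)\sum_{j=2}^Kp_j^2\omega_j^2\Big)^{1/2}.$$

PROOF. Since $\sigma'$ is an SPNE, every abstract state $s'$ and action $a'_i$ satisfy

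$$\sum_{a'_{-i}}\sigma'_{-i}(a'_{-i}\mid s')\,Q_i(s',(a'_i,a'_{-i}))\le W_i(s').$$

Equality holds on average when $a'_i$ is drawn from $\sigma'_i(s')$.

Suppose the other agents follow the lift. Given the history, their abstract actions have distribution $\sigma'_{-i}(s'_t)$ and are independent of Agent $i$'s action. Hence $\mathbb E\Delta_i(x_t,a_t)\le0$ under every deviation, with equality if Agent $i$ also follows the lift.

By Proposition 1, a deviation earns at most $W_i(s')+D_i(x)+2B$, and following the lift earns at least $W_i(s')-D_i(x)-2B$. Subtracting gives the first bound, and Equation 2 gives the second. □

For a partition, $B=0$. With nonnegative rewards, the bound is then at most $2f_{k,i}$, in place of the $2kf_{k,i}$ of [16]. This special case is the known linear bound. The new content is that the bound survives overlap at a price of $4B$, which is small when chance is fine-grained. If a public die with $q$ faces is available at each step, including its outcome in the state divides $B$ by $q$.

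The coefficient of $D_i$ is optimal: take two abstractly tied actions whose true rewards are $\epsilon$ higher and $\epsilon$ lower. The rounding term is also necessary.

PROPOSITION 2. *For every $K\ge2$ there is a three-agent game with rewards in $[-1,1]$, an overlapping abstraction, and an abstract SPNE with $D_i=0$ and $\omega_j\le2$, such that every tracking lift has regret at least $\sqrt{(K-1)/6}$.*

*For every $p\in(0,1]$ there is also such an instance with $K=2$ and $p_2=p$ in which every tracking lift has regret at least $p/\sqrt6$.*

PROOF. Let $H=\{\xi\in\mathbb R^3:\xi_1+\xi_2+\xi_3=0\}$. For each $\xi\in H$, fix a unit vector $v(\xi)\in H$ orthogonal to $\xi$.

At the start, each agent chooses STOP or CONTINUE and receives no reward. If anyone stops, all later rewards are zero. Otherwise $K-1$ votes follow, beginning at state $\xi=0$. At $\xi$, each agent votes $+1$ or $-1$. If the majority is $c$, the reward vector is $cv(\xi)$ and the next state is $\xi+cv(\xi)$.

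The abstract game replaces each voting state by two copies $(\xi,+1)$ and $(\xi,-1)$, entered with equal probability. Pair $\xi$ with both copies and split it equally. All reward and transition errors are zero.

Let $\sigma'$ continue at the start and vote $c$ at $(\xi,c)$. No voter is pivotal and continuing is worth zero, so this is an SPNE. Its value vector at $(\xi,c)$ is $cv(\xi)$, which gives $\omega_j\le2$.

Under any tracking lift, all votes are unanimous and play follows one deterministic path. By orthogonality, the total reward vector has length $\sqrt{K-1}$. Every unit vector in $H$ has a coordinate at most $-1/\sqrt6$. Some agent therefore gains at least $\sqrt{(K-1)/6}$ by stopping.

For the second claim, take $K=2$ and hold the vote only with probability $p$, paying zero otherwise. □

On these two families, Theorem 1 gives $O(\sqrt K)$ and $O(p)$, so it is tight up to a constant factor on both.

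### 5.1 Extension to discounted games

Let $M$ and $M'$ be finite infinite-horizon games with discount factor $\gamma<1$, and let $\sigma'$ be a stationary SPNE of $M'$. Drop the heights from the definitions, taking $w_i$, $p$, and $\omega$ over the whole game. Multiply by $\gamma$ the continuation term of $Q_i$ and the last two terms of Equation 1. That equation is then a contraction and determines $D_i$.

PROPOSITION 3. *Some tracking lift has, after every history, regret at most*

$$2D_i(x)+\frac{6np\,\omega}{\sqrt{1-\gamma^2}}.$$

PROOF. Start from $C=0$ and update by $C_{t+1}=\gamma C_t+e_t$. By Lemma 1, an assignment can be selected with

$$\|C_{t+1}\|_2^2\le\gamma^2\|C_t\|_2^2+n^2p^2\omega^2.$$

Hence $\|C_t\|_2\le B_\gamma:=np\,\omega/\sqrt{1-\gamma^2}$ always. Counting time from any history,

$$\sum_{t\ge0}\gamma^te_t=-\gamma C_0+(1-\gamma^2)\sum_{t\ge0}\gamma^tC_{t+1},$$

which has norm at most $3B_\gamma$.

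Equations 4 and 5 hold with a factor $\gamma$ on their sums. Telescoping with weights $\gamma^t$ leaves the rounding contribution $\gamma\sum_t\gamma^te_t$. This gives the discounted form of Proposition 1 with $3B_\gamma$ in place of $2B$. The proof of Theorem 1 now applies unchanged. □

## 6. PARTITIONS CAN NEED EXPONENTIALLY MORE STATES

We next show that no sharper analysis of partitions could match Theorem 1. The lower bound concerns actual regret and allows arbitrary abstract transition probabilities. The game is a tree, so partitioning histories instead of states does not help.

THEOREM 2. *For every integer $m\ge2\cdot10^5$ there is a two-agent, three-level game tree, with at most two actions per agent at each state and rewards in $[0,4]$, that has the following properties.*

*(a) It has an overlapping abstraction with $m+3002$ states and reward errors at most $1/m$ in which every SPNE lifts with regret at most $27/m$ after every history.*

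*(b) Every partition abstraction with reward errors at most $27/m$ and fewer than $\frac12e^{m/448}$ states has an SPNE whose lift has regret at least $1/6000$ at some state.*

PROOF. **The game.** Put $\ell=3000$. At the start there are no choices or rewards. Chance uniformly selects a state $s_u$, where $u=(u_0,\dots,u_m)$ is a binary sequence with $u_0=u_m=0$.

At $s_u$, Agent 1 chooses IN or OUT. Agent 2 receives 1 if the choice is OUT, and all other rewards at this level are zero.

- IN leads to leaf $(u,b)$, for $b=1,\dots,m$, with probability $(2+u_b-u_{b-1})/(2m)$. This leaf has *label* $b/m$.
- OUT leads uniformly to $\ell$ further leaves, with labels $2+c/\ell$ for $c=1,\dots,\ell$.

At a leaf with label $t$, each agent chooses a bit. The rewards are $(0,t)$ if the bits differ, $(1,1+t)$ if both are 0, and $(2,1+t)$ if both are 1.

**Part (a).** Let $M'$ consist of the start state and the subtree for $u=0$, with identity action maps. Pair every $s_u$ with the single abstract state at height 2, and pair OUT leaves by label.

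Send mass $u_b/(2m)$ of leaf $(u,b)$ to abstract leaf $b+1$, and send its remaining mass $(2-u_{b-1})/(2m)$ to abstract leaf $b$. Pair each leaf with the abstract leaves that receive its mass. Every abstract IN leaf receives exactly $1/m$. Thus $\epsilon^T=0$ and $D_i\le1/m$.

Only IN leaves are split, so $p_3=0$ and $p_2\le3/(2m)$. At an abstract leaf, $W_1\in[0,2]$, and $W_2$ exceeds the label by an amount in $[0,1]$. Hence $\omega_2\le2$. Theorem 1 bounds the regret by $(2+12\sqrt{2\ln8})/m<27/m$.

**Part (b), Step 1: the form of the abstraction.** Changing one bit at a leaf changes Agent 1's reward by at least 1, so no actions at a leaf can be merged. The joint action $(1,1)$ is identified by its reward, so it has the same image at all leaves of a bucket. Agent 2's reward similarly identifies IN and OUT. We may therefore name the abstract actions so that all action maps are identities.

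Both $(0,0)$ and $(1,1)$ remain strict equilibria at every abstract leaf. Labels within a bucket differ by at most $54/m<1/\ell$. In particular, a bucket containing an OUT leaf contains only OUT leaves with that label.

**Step 2: two different lotteries share a bucket.** Call the multiples of 55 in $\{1,\dots,m\}$ *slots*. There are $N\ge m/56$ of them. For each set $J$ of slots of even size, let $u^J$ be the sequence with $u_b\ne u_{b-1}$ exactly when $b\in J$. Let $\mu_J$ be the distribution on buckets induced by IN at $s_{u^J}$.

In units of $1/(2m)$, leaf $(u^J,b)$ has odd mass exactly when $b\in J$. Suppose $b\in J\setminus J'$. The bucket containing $(u^J,b)$ contains no leaf indexed by another slot. Its mass is therefore odd under $\mu_J$ and even under $\mu_{J'}$. The same holds with $J$ and $J'$ exchanged, and different slots give different buckets. Thus

$$\tfrac12\|\mu_J-\mu_{J'}\|_1\ge\frac{|J\triangle J'|}{4m}.\tag{6}$$

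By Hoeffding's inequality, at most $2^Ne^{-N/8}$ sets of slots lie within Hamming distance $N/4$ of a given set. Greedy selection among the $2^{N-1}$ even sets therefore finds at least $\frac12e^{N/8}\ge\frac12e^{m/448}$ sets at pairwise distance at least $N/4$.

For two of these sets, $J$ and $J'$, the states $s_{u^J}$ and $s_{u^{J'}}$ share a bucket. By Equation 6, some collection $Y$ of buckets of IN leaves satisfies

$$\mu_J(Y)-\mu_{J'}(Y)\ge\frac N{16m}\ge\frac1{896}>\frac3\ell.$$

**Step 3: an equilibrium that exposes the difference.** Choose an integer $c$ with

$$\mu_{J'}(Y)+\frac1\ell\le\frac c\ell\le\mu_J(Y)-\frac1\ell.$$

Play $(1,1)$ at the buckets in $Y$ and at the OUT buckets with label at most $2+c/\ell$. Play $(0,0)$ at all other abstract leaves. Complete this to an SPNE by letting Agent 1 best-respond at height 2.

In $M$, OUT is then worth $1+c/\ell$ to Agent 1. IN is worth at least $1/\ell$ more than this at $s_{u^J}$, and at least $1/\ell$ less at $s_{u^{J'}}$. The lift uses the same mixture at both states, so its regret at one of them is at least $1/(2\ell)$. □

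## 7. ABSTRACTION ALGORITHMS

In this section, action sets depend only on the level and only states are abstracted. Both algorithms select prototypes $S'_j\subseteq S_j$ and a map $h$ from states to prototypes. In the *prototype game* $M'$, a prototype keeps its rewards, and each of its successors $y$ is replaced by $h(y)$. The map $h$ defines $M'$, but the tracker is free to depart from it.

### 7.1 Nets for Lipschitz games

Suppose rewards lie in $[0,1]$ and each level has a metric $d$. Assume that, for all states $s,t$ of equal height and all $a$ and $i$:

- $|R_i(s,a)-R_i(t,a)|\le d(s,t)$;
- $T(s,a,\cdot)$ and $T(t,a,\cdot)$ have a coupling $(y,\tilde y)$ with $\mathbb E\,d(y,\tilde y)\le Ld(s,t)$.

Choose prototypes so that $d(s,h(s))\le r$ for every $s$. For states in a unit cube of fixed dimension $\kappa$, this takes $O(r^{-\kappa})$ prototypes per level. Put $c_j=1+L+\dots+L^{j-1}$, and let $p$ be the largest transition probability of $M$.

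COROLLARY 1. *Every SPNE of the prototype game has a tracking lift whose regret at the start is at most*

$$2r\sum_{j<K}c_j+8pK^{3/2}\sqrt{n\ln(4n)}.$$

*If $L=1$ and the couplings satisfy $d(y,\tilde y)\le d(s,t)$ surely, the bound holds after every history.*

PROOF. Let $X$ contain all pairs of equal height. At $(s,s')$, use the given coupling, and let $\lambda$ be the conditional law of $h(\tilde y)$ given $y$. Then $\epsilon^T=0$, and the expected distance within the next pair is at most $Ld(s,s')+r$. Since $c_j=1+Lc_{j-1}$, induction in Equation 1 gives, at height $j$,

$$D_i(s,s')\le c_jd(s,s')+r\sum_{l<j}c_l.$$

Both $W_i$ and $D_i$ lie in $[0,K]$, so $\omega_j\le2K$. The start pair has distance zero, and Theorem 1 gives the first claim.

Under the stronger assumption, every assignment increases the distance by at most $r$. At height $j$ the distance is thus at most $(K-j)r$, and

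$$2D_i\le j(2K-j-1)r\le K(K-1)r=2r\sum_{l<K}c_l.\qquad\square$$

The abstract equilibrium may vary arbitrarily between neighboring prototypes.

### 7.2 A greedy algorithm that is as small as the best partition

Finding a smallest approximately equivalent model is NP-hard already for one agent, where Even-Dar and Mansour [6] gave a bicriteria approximation. Theorem 1 yields a guarantee of that kind for general-sum games. We use an approximate bisimulation in the style of [4].

**ALGORITHM 1.** The input is a reward budget $\rho_j$ and a transition budget $\tau_j$ for each level. For $j=1,\dots,K$:

1. Declare $s\approx t$ in $S_j$ if two conditions hold for every $a$. Each agent's rewards differ by at most $2\rho_j$. For $j>1$, the transitions have a coupling under which $y\approx\tilde y$ with probability at least $1-\tau_j$.
2. Greedily choose a maximal set $S'_j$ in which no two distinct states are related by $\approx$.
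3. Map each state $s$ to a prototype $h(s)\approx s$.

The coupling test is a maximum-flow problem [5], so the algorithm runs in polynomial time.

PROPOSITION 4. *At every level, Algorithm 1 uses no more states than any partition abstraction with identity action maps whose errors satisfy $\epsilon^R_{j,i}\le\rho_j$ and $\epsilon^T_j\le\tau_j$ for all $i,j$. Every SPNE of its prototype game has a tracking lift whose regret after every history is at most*

$$2\sum_{j=1}^K(K-j)(2\rho_j+w_{j-1,i}\tau_j)+4B.$$

PROOF. Consider two states in one bucket of such a partition. Their rewards differ by at most $2\rho_j$. Their distributions over the next level's buckets are within total variation $\tau_j$, so their successors can be coupled to share a bucket with probability at least $1-\tau_j$. By induction on $j$, the two states are related by $\approx$. Each bucket therefore contains at most one prototype.

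For the regret bound, pair $s\in S_j$ with prototype $s'$ whenever there is a chain

$$s=s_0\approx s_1\approx\dots\approx s_t=s',\qquad t=K-j.$$

Since $\approx$ is reflexive, every state $s$ is paired with $h(s)$. The reward errors are at most $2t\rho_j$.

For a given $a$, glue the couplings along the chain to obtain successors $y_0,\dots,y_t$. With probability at least $1-t\tau_j$, all consecutive successors are related. In that case $y_0$ is paired with $h(y_t)$, and we set $y'=h(y_t)$. Otherwise we set $y'=h(y_0)$. Let $\lambda$ be the conditional law of $y'$ given $y_0$.

Since $h(y_t)$ has distribution $T'(s',a,\cdot)$, the transition error is at most $2t\tau_j$. Theorem 1 completes the proof. □

Apart from $4B$, this has the same order as the guarantee that [16] gives for these budgets. It is obtained at no more than the optimal partition's size, without finding that partition.

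## 8. CONCLUSIONS AND FUTURE RESEARCH

Regret guarantees for general-sum stochastic games do not require a partition. Every SPNE of an overlapping abstraction can be lifted with the linear error bound and an additional rounding term, and the abstraction can be exponentially smaller than a partition of comparable quality.

The improvement has two costs. The lifted strategies use memory and observe past actions. The rounding term can also be large when likely outcomes are split among buckets of very different value, and Proposition 2 shows that no tracker avoids this in general.

Our lower bounds establish the dependence on $p$ and on $K$ separately. We have not shown that their product is necessary when $p$ is small, or that the dependence on $n$ is optimal. Imperfect information is another open direction, since the agents would no longer share the history on which the tracker runs.

## References

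[1] Averboukh, Y. 2017. Approximate public-signal correlated equilibria for nonzero-sum differential games. arXiv:1712.02871.

[2] Bouyer, P., Brenguier, R., Markey, N., and Ummels, M. 2015. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science*.

[3] de Alfaro, L., Majumdar, R., Raman, V., and Stoelinga, M. 2008. Game refinement relations and metrics. *Logical Methods in Computer Science*.

[4] Desharnais, J., Laviolette, F., and Tracol, M. 2008. Approximate analysis of probabilistic processes: Logic, simulation and games. In *QEST*.

[5] Edmonds, J. and Karp, R. 1972. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM 19*.

[6] Even-Dar, E. and Mansour, Y. 2003. Approximate equivalence of Markov decision processes. In *COLT*.

[7] Ferns, N., Panangaden, P., and Precup, D. 2004. Metrics for finite Markov decision processes. In *UAI*.

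[8] Fudenberg, D. and Maskin, E. 1991. On the dispensability of public randomization in discounted repeated games. *Journal of Economic Theory 53*.

[9] Ganzfried, S. and Sandholm, T. 2014. Potential-aware imperfect-recall abstraction with earth mover's distance in imperfect-information games. In *AAAI*.

[10] Haesaert, S., Soudjani, S., and Abate, A. 2017. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM Journal on Control and Optimization 55*.

[11] Ishibashi, H., Abe, K., and Iwasaki, A. 2025. Approximate state abstraction for Markov games. In *AAAI*.

[12] Kroer, C. and Sandholm, T. 2014. Extensive-form game abstraction with bounds. In *EC*.

[13] Kroer, C. and Sandholm, T. 2018. A unified framework for extensive-form game abstraction with bounds. In *NeurIPS*.

[14] Lobel, S. and Parr, R. 2024. An optimal tightness bound for the simulation lemma. In *RLC*.

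[15] Saldi, N., Arslan, G., and Yüksel, S. General-sum Markov games with Borel spaces: Existence of approximate Nash equilibria via finite model approximations under setwise or weak continuity. arXiv:2411.10805.

[16] Sandholm, T. and Singh, S. 2012. Lossy stochastic game abstraction with bounds. In *EC*.

[17] Sorg, J. and Singh, S. 2009. Transfer via soft homomorphisms. In *AAMAS*.

[18] Spencer, J. 1977. Balancing games. *Journal of Combinatorial Theory, Series B 23*.

[19] Starr, R. 1969. Quasi-equilibria in markets with non-convex preferences. *Econometrica 37*.

[20] Subramanian, J., Sinha, A., and Mahajan, A. 2023. Robustness and sample complexity of model-based MARL for general-sum Markov games. *Dynamic Games and Applications 13*.

[21] Whitt, W. 1980. Representation and approximation of noncooperative sequential games. *SIAM Journal on Control and Optimization 18*.
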